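# The exact scale of collapse in orthogonality-preserving encoders for recommender systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems often compress user and item vectors before comparing them by dot products. Susman observed that an encoder from $\mathbb R^n$ to $\mathbb R^m$ that preserves orthogonality and has $m<n$ must send some non-zero vector to zero. We determine how far this observation can be improved. For every $1\le m<n$, the largest fraction of unit vectors on which such a measurable encoder can be non-zero is $\Theta(m2^{-n/2}/\sqrt n)$. Removing one dimension therefore erases all but an exponentially small share of the inputs. More generally, allow separate user and item encoders of width $m\le 2n-3$. Outside an exceptional set of the same order, their score must be the original dot product times a user factor and an item factor. The order of the exceptional set and the width $2n-3$ are both best possible.

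## I. Introduction

A requirement placed on a latent representation is useful for design only if we know which encoders can meet it. For dot product recommenders, [Susman] considered three requirements: reducing dimension, preserving the order of similarities, and preserving non-zero vectors. That work deduces that the encoder cannot vanish at the origin, and on this basis recommends sigmoid-like activations. Its key lemma says that an orthogonality-preserving map $f:\mathbb R^n\to\mathbb R^m$ with $m<n$ vanishes at some non-zero vector. This leaves open whether an encoder could give up a few inputs and serve the rest.

Earlier results give partial answers. The unit vectors with $f\ne0$ contain no orthonormal basis, so their measure is at most an absolute constant below one [Zakharov]. For $m=1$ they contain no orthogonal pair. This is the problem of [Witsenhausen], for which exponential bounds are due to [Frankl, Raigorodskii]. Kalai's double cap conjecture gives its answer as the measure $\beta_n$ of two opposite caps of radius $\pi/4$, and a recent preprint treats the conjecture through a sharp neighborhood inequality [Ibiapina]. We claim nothing new for $m=1$. For larger $m$, one can pull back a random double cap from $\mathbb R^m$. Even with the full conjecture, this gives only $\beta_n/\beta_m$, which tends to $1/\sqrt2$ when $m=n-1$.

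Rigidity is known under stronger hypotheses. Everywhere defined orthogonality-preserving maps of rays, between spaces of equal finite dimension at least three, come from isometries [Pankov, Šemrl]. For holomorphic maps, linearity theorems extend to about twice the dimension [Faran, Gao]. Neither setting covers a merely measurable encoder that may vanish on most inputs.

We show that the answer for all $m<n$ is of order $m\beta_n$. For example, an orthogonality-preserving encoder from $128$ to $127$ dimensions is non-zero on less than $10^{-15}$ of the sphere. This is one case of a sharp classification of all pairs of encoders of width at most $2n-3$.

## II. Required mathematical behavior

Let $n\ge5$, and let $\sigma$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^n$. A user encoder $f:S\to\mathbb R^m$ and an item encoder $g:S\to\mathbb R^m$ produce the score $K(x,y)=\langle f(x),g(y)\rangle$. We require the following.

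1. **The maps $f$ and $g$ are Borel measurable.**

   They may be discontinuous and may vanish anywhere. An encoder defined on only part of $S$ is included by extending it by zero.

2. **For a uniformly random orthogonal pair $(x,y)$, we have $K(x,y)=0$ almost surely.**

   This weakens the hypothesis of Susman's lemma, which has $f=g$ and concerns every orthogonal pair.

3. **The width satisfies $m\le2n-3$.**

   This includes every dimension-reducing encoder.

Put
$$\beta_n=\sigma\{|x_1|>1/\sqrt2\},\qquad \varepsilon_n=\frac{320\cdot2^{-n/2}}{\sqrt{n-4}}.$$
The standard cap estimate $\beta_n\sim\sqrt{8/\pi}\,2^{-n/2}/\sqrt n$ shows that these agree up to absolute constants.

All sets below are Borel. Two sets $A,B\subset S$, possibly equal, are *linked* if a random orthogonal pair lies in $A\times B$ with positive probability.

## III. Results

We begin with scores that vanish on all nearly orthogonal pairs. The proof uses the harmonic linear programming method [Bachoc]. It gains additional constraints from the smoothness of spherical kernels in high dimension (compare [Ziegel]).

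**Lemma 1.** *Let $P,Q$ be square-integrable maps from $S$ to a Euclidean space. Suppose that, for some $\eta>0$, $\langle P(x),Q(y)\rangle=0$ whenever $|\langle x,y\rangle|<\eta$. Then*
$$\Big|\Big\langle\int P\,d\sigma,\int Q\,d\sigma\Big\rangle\Big|\le\varepsilon_n\|P\|_2\|Q\|_2.$$

*Proof.* Let $a_k$ be the $L^2$ inner product of the degree $k$ spherical harmonic components of $P$ and $Q$. Then $\sum|a_k|\le\|P\|_2\|Q\|_2$, and we must bound $|a_0|$.

Put $\lambda=(n-2)/2$, and let $C_k$ be the Gegenbauer polynomial of index $\lambda$ with $C_k(1)=1$. By the Funk–Hecke formula, the mean of $\langle P(x),Q(y)\rangle$ over pairs with $\langle x,y\rangle=t$ is $\sum a_kC_k(t)$. This sum, and hence its even part, vanishes near $0$. The Mehler–Dirichlet formula [DLMF, §18.10] states that
$$(1-t^2)^{\lambda-1/2}C_k(t)=c_n\int_0^\pi(\cos\theta-t)_+^{\lambda-1}\cos((k+\lambda)\theta)\,d\theta,$$
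with $c_n>0$ independent of $k$. Define
$$F(\theta)=\sum_{k\text{ even}}a_k\cos((k+\lambda)\theta),\qquad I_r(t)=\int_{\cos\theta>t}(\cos\theta-t)^rF(\theta)\,d\theta,$$
where $\theta\in[0,\pi]$. Then $I_{\lambda-1}$ vanishes near $0$. Since $I_r'=-rI_{r-1}$ for $r\ge1$,
$$I_r(0)=0\quad\text{for all non-negative }r\in\{\lambda-1,\lambda-2,\dots\}.\tag{1}$$
On $[-\pi/2,\pi/2]$ we have $(2\cos\theta)^\lambda e^{i\lambda\theta}=(1+e^{2i\theta})^\lambda$. By the binomial series, the integral of this function against $e^{ik\theta}$ is $\pi$ for $k=0$ and zero for even $k>0$. Hence
$$I_\lambda(0)=\pi2^{-\lambda-1}a_0.\tag{2}$$

Let $d=n-4$ and $W(s)=(1-s)T_d(\sqrt s)$, where $T_d$ is the Chebyshev polynomial. Then $W(s)$ is $-2^{d-1}s^\lambda$ plus a combination of the powers $s^r$ in (1). Therefore
$$\Big|\int_0^{\pi/2}W(\cos\theta)F(\theta)\,d\theta\Big|=\pi2^{n/2-5}|a_0|.\tag{3}$$

Write $W(\cos\theta)=(1-\cos\theta)\cos(d\psi(\theta))$ with $\psi(\theta)=\arccos\sqrt{\cos\theta}$. On $(0,\pi/2)$,
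$$\psi''(\theta)=\frac{\sin\theta}{4\cos^{3/2}\theta\sqrt{1+\cos\theta}}\ge\frac{\sin\theta}{6}.$$
Van der Corput's lemma says that $|\int e^{i\Phi}|\le8\kappa^{-1/2}$ on an interval where $\Phi''\ge\kappa>0$ [Stein, Ch. VIII]. So, for every real $\omega$,
$$\Big|\int_u^{\pi/2}\cos(d\psi(\theta))\cos(\omega\theta)\,d\theta\Big|\le\frac{20}{\sqrt{d\sin u}}.$$
Substituting $1-\cos\theta=\int_0^\theta\sin u\,du$ and exchanging integrals gives
$$\Big|\int_0^{\pi/2}W(\cos\theta)\cos(\omega\theta)\,d\theta\Big|\le\frac{10\pi}{\sqrt d}.$$
Thus (3) is at most $10\pi d^{-1/2}\sum|a_k|$, as required. ∎

We apply this to codes that are constant on pieces of the sphere. The proof combines a density argument in the style of [Falconer] with a rescaling in the style of [Forster]. The rescaling uses the following theorem, where $M^+$ denotes the pseudoinverse.

**Row reweighting** [Cohen]. *Given $p_1,\dots,p_N\in\mathbb R^m$ and $u_1,\dots,u_N>0$, there are $w_i\in[0,1]$ such that $M=\sum w_ip_ip_i^T$ satisfies $w_ip_i^TM^+p_i\le u_i$ for all $i$, and $\sum_{i:w_i\ne1}u_i\le m$.*

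**Lemma 2.** *Let $A_1,A_2,\dots\subset S$ be disjoint sets of positive measure, and let $p_i,q_i\in\mathbb R^m$, with $m$ arbitrary. Suppose $\langle p_i,q_j\rangle=0$ whenever $A_i,A_j$ are linked. Then one can discard sets $A_i$ of total measure at most $4m\varepsilon_n$ so that $\langle p_i,q_j\rangle=0$ for all remaining $i,j$.*

*Proof.* First suppose there are finitely many sets, and put $\mu_i=\sigma(A_i)$. Let $R_k$ be uniform on shrinking neighborhoods of the identity in $O(n)$. Rotations act continuously on $L^1(S)$. So, along a subsequence, $\Pr[R_kx\in A_i]\to1$ for every $i$ and almost every $x\in A_i$. If two such points $x\in A_i$ and $y\in A_j$ are orthogonal, then $A_i,A_j$ are linked.

Choose compact sets $D_i\subset A_i$ of such points, of nearly full measure. For unlinked $A_i,A_j$, compactness bounds $|\langle x,y\rangle|$ away from zero on $D_i\times D_j$. Let $P_i,Q_j$ be any vectors that are orthogonal whenever $A_i,A_j$ are linked. Apply Lemma 1 to $\sum P_i1_{D_i}$ and $\sum Q_j1_{D_j}$, and let $\sigma(D_i)\to\mu_i$. This gives
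$$\Big|\sum_{i,j}\mu_i\mu_j\langle P_i,Q_j\rangle\Big|\le\varepsilon_n\Big(\sum\mu_i|P_i|^2\Big)^{1/2}\Big(\sum\mu_j|Q_j|^2\Big)^{1/2}.\tag{4}$$

Apply row reweighting with $u_i=\mu_i/(2\varepsilon_n)$, obtaining $w_i,M$ for the $p_i$ and $w_i',M'$ for the $q_i$. With negative powers taken on the ranges of the matrices, set
$$P_i=\frac{w_i}{\mu_i}\,M'^{1/2}p_i\otimes M^{-1/2}p_i,\qquad Q_j=\frac{w_j'}{\mu_j}\,M'^{-1/2}q_j\otimes M^{1/2}q_j.$$
A vector of positive weight lies in the range of its matrix, so
$$\mu_i\mu_j\langle P_i,Q_j\rangle=w_iw_j'\langle p_i,q_j\rangle^2.$$
Thus (4) applies, and its left side is $X=\operatorname{tr}(MM')$. Moreover,
$$\sum\mu_i|P_i|^2=\sum_i(w_ip_i^TM'p_i)\frac{w_ip_i^TM^+p_i}{\mu_i}\le\frac X{2\varepsilon_n},$$
and likewise for the $Q_j$. Hence $X\le X/2$, so $X=0$. Discard the indices with $w_i\ne1$ or $w_i'\ne1$. Their total measure is at most $4m\varepsilon_n$.

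For infinitely many sets, apply this to the first $N$. Pass to a subsequence of $N$ along which the decision to discard each index stabilizes. Fatou's lemma preserves the measure bound. ∎

To treat general encoders, we need a standard fact about Pexider's equation. We include its proof, which is a self-correction argument as in [Blum].

**Lemma 3.** *Suppose Borel functions satisfy $\alpha_1(s_1)+\alpha_2(s_2)+\alpha_3(s_3)=\gamma(s_1+s_2+s_3)$ on a set $E\subset\mathbb R^3$ of positive measure. Then, for some $c$, both $\alpha_1(s_1)-cs_1$ and $\alpha_2(s_2)-cs_2$ are constant on a subset of $E$ of positive measure.*

*Proof.* Translate and dilate about a density point so that $E$ misses at most measure $\delta$ of $[-3,3]^3$, with $\delta$ small. Fix $|h|\le2$. For all $s\in[-1,1]^3$ outside measure $2\delta$, both $s+he_1$ and $s+he_2$ lie in $E$, and then
$$\alpha_1(s_1+h)-\alpha_1(s_1)=\alpha_2(s_2+h)-\alpha_2(s_2).$$
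By Fubini's theorem, each side equals the same number $c(h)$ outside a subset of $[-1,1]$ of measure $O(\delta)$. This number is a median, so it is measurable in $h$.

For $|h|,|h'|\le1$, choose $s_1$ that is unexceptional for $h$ and $h+h'$, with $s_1+h\in[-1,1]$ unexceptional for $h'$. This shows $c(h+h')=c(h)+c(h')$, and measurability gives $c(h)=ch$. By Fubini's theorem again, $\alpha_i(s)-cs$ is constant on $[-1,1]$ outside measure $O(\delta)$ for $i=1,2$. Intersect the resulting product set with $E$. ∎

From now on $f,g$ satisfy requirements 1–3. Put $h(x)=(f(x)\otimes x,\ g(x)\otimes x)$. Call a set $A$ of positive measure *pure* if every linear functional of $h$ that vanishes on a positive-measure subset of $A$ vanishes on all of $A$. Write $U_A=\operatorname{span}f(A)$ and $V_A=\operatorname{span}g(A)$.

For linear maps $L$ and $\pi$, the relations $Lf(x)=0$ and $\pi f(x)\in\mathbb Rx$ are linear conditions on $h(x)$. On a pure set, each therefore holds everywhere or almost nowhere, and likewise for $g$. For pure $A,B$ this has two consequences:

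- The space $U_A$ is spanned by the codes of any positive-measure subset of $A$, and almost surely by the codes of $m$ independent random points of $A$. The same holds for $V_B$.
- If $U_A$ is not orthogonal to $V_B$, then $K\ne0$ almost everywhere on $A\times B$.

A *decoder* for $f$ on $A$ is a surjective linear map $\pi:U_A\to\mathbb R^n$ with $\pi f(x)\in\mathbb Rx$ for all $x\in A$. Decoders for $g$ are defined in the same way.

**Lemma 4.** *Up to a null set, $S$ is a countable disjoint union of pure sets. On a pure set, any two decoders for the same encoder are proportional.*

*Proof.* Within any set of positive measure, choose a subspace of least dimension whose preimage under $h$ has positive measure. That preimage is pure. A maximal disjoint family of pure sets is therefore countable and has full measure.

Let $\pi f(x)=\alpha(x)x$ and $\tilde\pi f(x)=\tilde\alpha(x)x$ define two decoders on $A$. By purity, $\alpha$ and $\tilde\alpha$ are non-zero almost everywhere. The two row spaces have dimension $n$ in a space of dimension at most $2n-3$. So there are independent linear forms $\ell_1,\ell_2$ and non-zero forms $\tilde\ell_1,\tilde\ell_2$ with $\ell_k\pi=\tilde\ell_k\tilde\pi$.

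Then $\alpha\ell_k=\tilde\alpha\tilde\ell_k$ on $A$. Hence $\ell_1\tilde\ell_2=\ell_2\tilde\ell_1$ on a set of positive measure, and so as polynomials. Unique factorization gives $\tilde\ell_1=c\ell_1$. Thus $\alpha=c\tilde\alpha$ almost everywhere, and $\pi=c\tilde\pi$. ∎

The next lemma is the main structural step. It says that linked pure sets either use orthogonal latent subspaces or each carry a full linear copy of the input, up to scale. Counting dimensions along a flag of subspaces is an idea from the holomorphic theory [Faran, Gao]. Here it must be done without derivatives or open sets.

**Lemma 5.** *Let $A,B$ be pure and linked, with $U_A$ not orthogonal to $V_B$. Then there are decoders $\pi$ for $f$ on $A$ and $\pi'$ for $g$ on $B$ such that $\langle p,q\rangle=\langle\pi p,\pi'q\rangle$ on $U_A\times V_B$.*

*Proof.* **Step 1: placing a configuration in $A$ and $B$.** Write $[v]=v/|v|$. For $G\in GL_n(\mathbb R)$ define
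$$x_j=[Ge_j]\quad(1\le j\le n),\qquad y_1=[-G^{-T}e_1],\qquad y_j=[G^{-T}e_j]\quad(1<j\le n),$$
$$x_j'=[G(e_j+e_{j-1})],\qquad y_j'=[G^{-T}(e_j+e_{j+1})]\qquad(1<j<n).$$
Let $\mathcal E$ be the event that all the $x_j,x_j'$ lie in $A$ and all the $y_j,y_j'$ lie in $B$. We claim that $\Pr[\mathcal E]>0$ when $G$ has independent standard Gaussian entries.

The vectors $a=(1,\dots,1)$ and $b=(1-n,1,\dots,1)$ are orthogonal. Let $G_t$ multiply $a$ by $t$, multiply $b$ by $1/t$, and fix their orthogonal complement. As $t\to\infty$, all the $x_j,x_j'$ for $G_t$ tend to $[a]$, and all the $y_j,y_j'$ tend to $[b]$.

Rotate a configuration by a Haar random $R\in O(n)$. The probability of $\mathcal E$ is continuous in the configuration, because translation is continuous in $L^1(O(n))$. At the limiting configuration it is positive, since $A,B$ are linked. It is therefore positive for an open set of matrices $G$. The Gaussian law is invariant under $G\mapsto RG$, which proves the claim.

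**Step 2: a vanishing minor.** Fix $1<j<n$. Before normalization, $(x_j,x_j',y_j,y_j')$ ranges over all quadruples $(X,X',Y,Y')$ in which $X,X'$ are independent and $Y,Y'$ are distinct points of
$$H=\{v:\langle X,v\rangle=\langle X',v\rangle=1\}.$$
Indeed, take $Ge_j=X$ and $Ge_{j-1}=X'-X$. Choose $Ge_{j+1}$ to have inner products $0,1$ with $Y,Y'$, and choose the other columns to complete $X'-X$ to a basis of $\{Y,Y'\}^\perp$.

An orbit map is a submersion onto its orbit, so the Gaussian quadruple has a density on this manifold. Normalization maps $H$ diffeomorphically onto a hemisphere of $S\cap([X]-s[X'])^\perp$, where $s=|X'|/|X|$. The normalized quadruple thus has a density with respect to the following measure $\Lambda$: take $x,x'$ uniform on $S$, take $s$ from Lebesgue measure, and take $y,y'$ independent and uniform on $S\cap(x-sx')^\perp$.

Under $\Lambda$, each of $(x,x',y)$ and $(x,x',y')$ has the same null sets as $\sigma^3$. The same orbit argument shows that $(x_1,y_1)$ and $(x_n,y_n)$ have densities on $S\times S$.

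Consider the matrix of scores with rows $x_j,x_j'$ and columns $y_j,y_j'$, grouped by $j$. It has size $2n-2$. A row of index $i$ and a column of index $j>i$ form a uniformly random orthogonal pair, so the matrix is almost surely block triangular. On $\mathcal E$, all entries of its diagonal blocks are almost surely non-zero. The unprimed rows and columns then form a nonsingular triangular matrix, so
$$\text{the pairing between }U_A\text{ and }V_B\text{ has rank at least }n.\tag{5}$$
The whole matrix has rank at most $2n-3$, so some $2\times2$ diagonal block is singular.

Put $\rho(y)=K(x,y)/K(x',y)$, with value zero if the denominator vanishes. We have shown that $\rho(y)=\rho(y')\ne0$ on a subset of $A^2\times B^2$ of positive $\Lambda$-measure.

Call $(x,x',y)\in A^2\times B$ *good* if $\rho(y)$ is a non-zero atom of the distribution of $\rho$ on $S\cap(x-sx')^\perp$, where $s=\langle x,y\rangle/\langle x',y\rangle$. By Fubini's theorem, good triples have positive $\sigma^3$-measure. Every atom of a real distribution is a quantile of rational order, and these quantiles are Borel functions of $s$. So, for fixed $x,x'$, the good $y$ split into countably many sets, on each of which $\rho(y)$ is a Borel function of $s$.

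**Step 3: a power law.** We now discard the configuration and reuse its letters. Let $N=2n$. If the pairs that are good with $y$ have measure $\delta$, two applications of Jensen's inequality give measure at least $\delta^{2N}$ to the tuples $(x_1,\dots,x_N,x',x'')$ for which all $(x_i,x',y)$ and $(x_i,x'',y)$ are good.

We may therefore fix one tuple that works for every $y$ in a set $E\subset B$ of positive measure. By avoiding a null set, we also ensure that:

- any $n$ of its vectors are independent;
- the matrices $x_ix_i^T$ are independent, which is possible since $N\le n(n+1)/2$;
- the codes $f(x_i)$ span $U_A$.

Put $t_i=\log|\langle x_i,y\rangle|$ and $k_i=\log|K(x_i,y)|$, and define $t',k',t'',k''$ similarly. Shrink $E$, keeping positive measure, so that all these inner products and scores have constant sign and
$$k_i-k'=\Phi_i(t_i-t'),\qquad k_i-k''=\Psi_i(t_i-t'')$$
for Borel functions $\Phi_i,\Psi_i$. For $i\ge2$, the variables $(s_1,s_2,s_3)=(t_1-t',\,t'-t_i,\,t_i-t'')$ have a joint density when $y$ is uniform on $E$. They satisfy
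$$\Phi_1(s_1)-\Phi_i(-s_2)+\Psi_i(s_3)=\Psi_1(s_1+s_2+s_3).$$
Apply Lemma 3 within the set where this density is positive, for $i=2,\dots,N$ in turn, shrinking $E$ each time. The slope $c$ is the same each time, because it is the slope of $k_1-k'$ against $t_1-t'$. We obtain
$$K(x_i,y)=b_i\gamma(y)|\langle x_i,y\rangle|^c\qquad(y\in E),\tag{6}$$
with $b_i\ne0$ and $\gamma(y)\ne0$.

Since $N>m$, there is a nontrivial relation $\sum r_if(x_i)=0$. Hence $\sum r_ib_i|\langle x_i,y\rangle|^c=0$ on the cone over $E$. By analyticity, this holds on the open convex cone where the inner products have their chosen signs. Taking the Hessian gives
$$c(c-1)\sum r_ib_i|\langle x_i,y\rangle|^{c-2}x_ix_i^T=0.$$
So $c\in\{0,1\}$. If $c=0$, then (6) makes the pairing have rank one, contrary to (5). After absorbing signs into the $b_i$, we have
$$K(x_i,y)=\langle b_ix_i,\gamma(y)y\rangle\qquad(y\in E).\tag{7}$$

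**Step 4: the decoders.** Define $\pi f(x_i)=b_ix_i$, and define $\pi'g(y)=\gamma(y)y$ for $y\in E$. Both the $x_i$ and $E$ span $\mathbb R^n$, so (7) shows that these rules respect all linear relations. They define surjections $\pi:U_A\to\mathbb R^n$ and $\pi':V_B\to\mathbb R^n$ with $\langle p,q\rangle=\langle\pi p,\pi'q\rangle$.

By purity, $\pi'$ is a decoder and $\pi'g\ne0$ almost everywhere on $B$. Since $A,B$ are linked, for a positive-measure set of $x\in A$ the points $y\in B\cap x^\perp$ with $K(x,y)=0$ and $\pi'g(y)\ne0$ span $x^\perp$. The vector $\pi f(x)$ is orthogonal to all of them, so it lies in $\mathbb Rx$. By purity, $\pi$ is a decoder. ∎

Lemma 5 describes only linked pairs of sets. For our main result, we use random test vectors and Lemma 2 to extend that description to all pairs outside a small set.

**Proposition 1.** *Let $f,g$ satisfy requirements 1–3. There are a set $Z\subset S$ with $\sigma(Z)\le4m\varepsilon_n=O(m\beta_n)$ and real functions $a,b$ such that*
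$$\langle f(x),g(y)\rangle=a(x)\,b(y)\,\langle x,y\rangle\qquad\text{for all }x,y\notin Z.\tag{8}$$
*If $m<n$, the score is zero for all $x,y\notin Z$. If $f=g$, then outside $Z$ we have $f=0$ when $m<n$, and $f(x)=a(x)Tx$ for a linear isometry $T:\mathbb R^n\to\mathbb R^m$ when $m\ge n$.*

*Proof.* Take pure sets $A_i$ from Lemma 4, with latent spans $U_i,V_i$. If $f$ has a decoder on $A_i$, call it $\pi_i$ and choose a linear right inverse $L_i$. Otherwise put $\pi_i=0$ and $L_i=0$. Define $\pi_i',L_i'$ similarly for $g$, with the same choices if $f=g$. Call $(i,j)$ *regular* if, for some number $c_{ij}$,
$$\langle p,q\rangle=c_{ij}\langle\pi_ip,\pi_j'q\rangle\quad\text{on }U_i\times V_j.$$
By Lemmas 4 and 5, every linked pair is regular.

Choose one uniformly random orthogonal pair $(u,v)$ and independent standard Gaussian vectors $z_i\in\ker\pi_i\subset U_i$ and $z_j'\in\ker\pi_j'\subset V_j$. Set
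$$p_i=L_iu+z_i,\qquad q_j=L_j'v+z_j'.$$
For a regular pair, $\langle p_i,q_j\rangle=0$.

Conversely, suppose $\langle p_i,q_j\rangle=0$ with positive probability. This expression is analytic on the connected manifold of choices $(u,v,z_i,z_j')$, so it vanishes identically. Varying $z_i,z_j'$ gives $\ker\pi_i\perp V_j$ and $U_i\perp\ker\pi_j'$. Also, $\langle L_iu,L_j'v\rangle=0$ whenever $u\perp v$, so $L_i^TL_j'$ is a scalar matrix. Thus $(i,j)$ is regular.

There are countably many pairs, so we can fix a choice for which $\langle p_i,q_j\rangle=0$ exactly when $(i,j)$ is regular. Lemma 2 now discards measure at most $4m\varepsilon_n$ and leaves only regular pairs. Let $Z$ consist of the discarded sets and the uncovered null set.

For the remaining indices, take $c_{ij}=0$ if $\pi_i$ or $\pi_j'$ is zero. Then $L_i^TL_j'=c_{ij}I_n$ in all cases. A nonsingular $r\times r$ submatrix of $(c_{ij})$ gives a matrix of rank $rn$ that factors through $\mathbb R^m$. So $(c_{ij})$ is zero if $m<n$. In any case it has rank at most one, say $c_{ij}=c_ic_j'$. Defining $a,b$ by $c_i\pi_if(x)=a(x)x$ on $A_i$ and $c_j'\pi_j'g(y)=b(y)y$ on $A_j$ gives (8).

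If $f=g$ and $m<n$, taking $x=y$ gives $f=0$ outside $Z$. If $f=g$ and $m\ge n$, then $(c_{ij})$ is a Gram matrix, so we may take $a=b$. The families $f(x)$ and $a(x)x$ then have equal inner products, and so are related by a linear isometry. ∎

Neither the order of the exceptional set nor the range of widths can be improved.

**Proposition 2.**

*(i) For every $m$ there is an orthogonality-preserving encoder $f=g$ that is non-zero on measure exactly $\min(m,n)\beta_n$. Every set $Z$ for which (8) holds has at least this measure.*

*(ii) For $m=2n-2$ there are polynomial encoders satisfying requirement 2 for which (8) forces $\sigma(Z)=1$.*

*Proof.* (i) Take $f_i(x)=\operatorname{ReLU}(|x_i|-1/\sqrt2)$ for $i\le\min(m,n)$, with any other coordinates zero. The double caps $D_i=\{f_i>0\}$ are disjoint. For $x,y\in D_i$,
$$|\langle x,y\rangle|\ge|x_iy_i|-\sqrt{(1-x_i^2)(1-y_i^2)}>0,$$
so $f$ preserves orthogonality. Suppose $D_i\setminus Z$ has positive measure, and choose $n$ independent vectors in it. Their score matrix has rank one and no zero entry. Under (8), it would have rank $n$.

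(ii) The score
$$(x_1y_1-x_2y_2)\langle x,y\rangle=x_1^2y_1^2-x_2^2y_2^2+\sum_{j\ge3}\big((x_1x_j)(y_1y_j)-(x_2x_j)(y_2y_j)\big)$$
is a sum of $2n-2$ products and vanishes on orthogonal pairs. If (8) held with $\sigma(Z)<1$, then $x_1y_1-x_2y_2=a(x)b(y)$ almost everywhere on $(S\setminus Z)^2$. But almost every $2\times2$ minor of the left side is non-zero. ∎

For $m<n$, the two propositions give
$$m\beta_n\le\sup_f\sigma\{f\ne0\}\le4m\varepsilon_n,$$
where $f$ ranges over Borel orthogonality-preserving encoders. This is the claimed order $m2^{-n/2}/\sqrt n$.

Finally, we return to the choice of activation. Let $m<n$, and suppose a Borel encoder preserves similarity order only on $D\cup\{0\}$, for some $D\subset S$. That is, $\langle x,u\rangle\le\langle x,v\rangle$ implies $\langle f(x),f(u)\rangle\le\langle f(x),f(v)\rangle$ on this set. As in [Susman], ties with the origin give $\langle f(0),f(u)\rangle=|f(0)|^2$ for all $u\in D$, and $\langle f(u),f(v)\rangle=|f(0)|^2$ for orthogonal $u,v\in D$. Hence $f-f(0)$, extended by zero, preserves orthogonality. Proposition 1 yields
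$$\sigma\{x\in D:f(x)\ne f(0)\}\le4m\varepsilon_n.$$

For encoders that preserve non-zero vectors, Susman's conclusion $f(0)\ne0$ therefore holds as soon as $\sigma(D)>4m\varepsilon_n$. It can fail at $\sigma(D)=\beta_n$: take $D=D_1$, $f(x)=\operatorname{sign}(x_1)$ and $f(0)=0$. The bound also shows that a sigmoid activation does not prevent collapse. It only replaces the common code $0$ by a non-zero constant.

## IV. Conclusion

We determined, up to an absolute constant, the share of inputs that an orthogonality-preserving encoder can retain at every width below $n$. Disjoint ReLU caps attain this order. Up to the sharp width $2n-3$, separate user and item encoders can only rescale the original score outside a set of the same order.

We have not determined the best constant, and it is natural to ask whether $m\beta_n$ is exact for all $m<n$. Our example at width $2n-2$ uses two different encoders, so it does not settle that width for a shared encoder. Our results also concern exact zeros of the score, and the tradeoff for approximate orthogonality is a separate question.
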